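# A Short Proof for Cross Matching on Learned Scores, with a Necessary Boundary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross Matching estimates a counterfactual mean by nearest-neighbor matching on cross-fitted propensity and prognostic scores. Its main theorem, due to Zhao and Jin (2026), rests on two substantial results from matching theory. Can it be proved directly? We give a short argument that uses only Chernoff's bound, the Efron–Stein inequality and the ordinary central limit theorem. It proves the consistency statement in full. It also shows that the normality statement is false as written, because a boundary bias is missing, and we give a counterexample in every dimension the statement covers. Under the original hypotheses, we prove asymptotic normality with the original variance once this explicit bias is subtracted. The original conclusion holds if and only if the bias is negligible.

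## 1 Introduction

### 1.1 Background

Nearest-neighbor matching imputes the missing control outcome of a treated unit from the controls that most resemble it. The resemblance is never exact for continuous covariates, and the resulting bias grows with their dimension (Abadie and Imbens, 2006). Two remedies are regression adjustment (Abadie and Imbens, 2011) and matching on a few summaries, such as propensity and prognostic scores (Rosenbaum and Rubin, 1983; Hansen, 2008).

Zhao and Jin (2026) combine these remedies in *Cross Matching*, which learns $d$ scores on one half of the sample and matches on them in the other half. Their Theorem 3.1 asserts consistency when the product of two score errors vanishes. Under further $L_2$ rate conditions, it asserts root-$n$ normality of raw matching for $d\in\{2,3\}$ and of adjusted matching for $d\ge4$.

### 1.2 Related Work

The only earlier argument for this theorem that we know is that of Zhao and Jin. It imports its matching estimates from two sources. Lin et al. (2023) show that normalized reuse counts estimate a density ratio, using moments of catchment areas and the Hardy–Littlewood maximal inequality. Viel et al. (2025) bound the second moment of the conditional matching bias for smooth regression functions. Both results are more general than this application requires. Related theory uses stabilization methods (Shi et al., 2024) or treats unbounded supports (Viel, 2026).

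One of the imported estimates is used outside its range. The proof of Lemma A.3 of Zhao and Jin takes the bias of the matching weights to be small uniformly on the score support. The bound of Lin et al. (2023, Theorem 4.3 of the arXiv version) is pointwise and requires Lipschitz densities on a full ball around the point. It does not apply at the boundary, where the densities jump to zero. Boundary effects of this kind are known for Voronoi cells (Koufos and Dettmann, 2019) and for entropy estimators (Singh and Póczos, 2016).

Several of our ingredients are borrowed. The projection bound for the score errors is due to Zhao and Jin, as is the use of a prognostic candidate as a coordinate of the score space. Our decomposition is the usual cross-fitted doubly robust one (Chernozhukov et al., 2018). Chernoff bounds for neighbor radii are standard (Chaudhuri and Dasgupta, 2014). The Efron–Stein inequality has been applied to nearest-neighbor statistics (Biau and Devroye, 2015; Singh and Póczos, 2016) and to optimal matching (Jin, 2026), and Viel (2026) truncates distant matches. Cancellation of first-order bias by symmetry appears in Abadie and Imbens (2006) and, with a separate boundary strip, in Viel et al. (2025).

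Two questions follow:

1. **Can the theorem be proved without importing matching theory?** A direct proof should obtain every estimate on the weights and the discrepancy from the stated assumptions.

2. **What do the stated assumptions imply once the boundary is accounted for?** An $L_2$ rate does not prevent a learner's error from concentrating where the weights are biased.

### 1.3 Our Contributions

1. **A short, self-contained proof.** The argument has three lemmas. A caliper, used only in the proof, makes the effect of each control local. Since $d\ge2$, a crude variance bound then suffices. Both required bias bounds follow by placing the matching kernel between two rescalings of one monotone function. We need no catchment-area moments, maximal inequalities or joint laws of neighbor distances.

2. **The exact conclusion under the original hypotheses.** We prove consistency with one hypothesis removed. In both normality regimes we add no assumption and obtain the original Gaussian limit around an explicit boundary term. We also determine exactly when that term can be dropped.

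3. **A counterexample to the uncorrected statement.** We do not prove part (b) of the original theorem as written, because it is false. For every $d\ge2$ and every permitted number of matches, its hypotheses can hold while the root-$n$ error diverges.

Section 2 recalls the estimator and the assumptions. Section 3 states the results, and Section 4 discusses them. Appendix A contains all proofs.

## 2 Cross Matching

### 2.1 Problem Setup and Notation

We observe $n$ independent copies of $(X,T,Y)$, with covariates $X$, binary treatment $T$ and outcome $Y=Y(T)$. For $a\in\{0,1\}$, let $\pi_a=\mathbb P(T=a)$, and let $\mathbb E_a$ or $P_a$ denote expectation given $T=a$. Put
$$
e(x)=\mathbb P(T=1\mid X=x),\qquad m_0(x)=\mathbb E[Y(0)\mid X=x],\qquad r_X=\frac{\pi_0e}{\pi_1(1-e)}.
$$
Thus $r_X$ is the ratio of the treated to the control covariate density. The target is $\theta_0=\mathbb E_1[Y(0)]$, and $\varepsilon=Y-m_0(X)$ is the control residual.

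We write $|\cdot|$ for the Euclidean norm, $B(s,r)$ for a closed ball in $\mathbb R^d$, and $v$ for the volume of the unit ball. For functions, $\|h\|=(P_0h^2)^{1/2}$, with the training data held fixed.

### 2.2 Cross Matching Estimator

Split the sample at random into two folds of size $n_*=n/2$, and fix either one as the evaluation fold. It contains $n_0$ controls and $n_1$ treated units, with empirical averages $P_{0,n}$ and $P_{1,n}$.

The training fold supplies propensity candidates $\widehat e_1,\dots,\widehat e_J$ and prognostic candidates $\widehat m_{0,1},\dots,\widehat m_{0,L}$, where $J,L\ge1$ are fixed. The propensity candidates are clipped to $[c_e,1-c_e]$, where $0<c_e<\eta$ and $\eta$ is the overlap constant below. The score $S\in\mathbb R^d$, with $d=J+L\ge2$, lists the values $\operatorname{logit}\widehat e_j(X)$ and $\widehat m_{0,\ell}(X)$, each centered and scaled using the training fold. Define
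$$
\epsilon_e=\min_j\|\widehat e_j-e\|,\qquad \epsilon_m=\min_\ell\|\widehat m_{0,\ell}-m_0\|,\qquad \mu(S)=\mathbb E_0[m_0(X)\mid S].
$$

Denote the evaluation-fold control scores by $U_1,\dots,U_{n_0}$ and the treated scores by $Z_1,\dots,Z_{n_1}$. Let $\mathcal J(s)$ index the $M=M_n$ controls nearest to $s$. Control $j$ has reuse count and weight
$$
K_j=\#\{i:j\in\mathcal J(Z_i)\},\qquad \widehat r_j=\frac{n_0K_j}{Mn_1}.
$$
For a function $g$ of the score, set
$$
\widehat\theta(g)=P_{1,n}g+P_{0,n}\{\widehat r\,(Y-g)\}.
$$
Raw matching is $\widehat\theta(0)$. Regression-adjusted matching is $\widehat\theta(\widehat g)$, where $\widehat g$ is an estimate of $\mu$ that depends only on the training fold.

### 2.3 Assumptions

The following are the assumptions of Zhao and Jin (2026).

**Assumption 2.1** (Identification, overlap, and moments). We have $T\perp\!\!\!\perp\{Y(0),Y(1)\}\mid X$ and $\mathbb E[Y(1)^2]<\infty$. For constants $\eta\in(0,1/2)$ and $C_Y$, almost surely $\eta\le e(X)\le1-\eta$ and $\mathbb E[Y(0)^2\mid X]\le C_Y$.

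**Assumption 2.2** (Score-space regularity). Given the training fold, the control and treated score laws $F_0,F_1$ have a common compact support $\mathcal S$. On $\mathcal S$ they have Lipschitz densities $f_0,f_1$ with values in $[c_f,C_f]\subset(0,\infty)$. For $s\in\mathcal S$, $0<r\le\operatorname{diam}\mathcal S$ and $\lambda>0$,
$$
\operatorname{Leb}\{B(s,r)\cap\mathcal S\}\ge c_Svr^d,\qquad 
\lambda^{1/d}\int_{\mathcal S}\exp\{-\lambda\delta(x)^d\}f_1(x)\,dx\le C_S,
$$
where $\delta(x)=\operatorname{dist}(x,\mathcal S^c)$ and $c_S>0$.

**Assumption 2.3** (Diverging number of matches). We have $M\log n_0/n_0\to_p0$ and $M/\log n_0\to_p\infty$.

As the original rate statements implicitly require, the constants, including the Lipschitz constant, do not depend on $n$. It is enough that Assumption 2.2 hold with probability tending to one. We extend the densities by zero outside $\mathcal S$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

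## 3 Theoretical Results

### 3.1 Main Results

We begin by defining the boundary term. The matching scale, a caliper of the same order, and the boundary strip are
$$
a_n=\Big(\frac Mn\Big)^{1/d},\qquad b=\Big(\frac{2M}{n_0c_fc_Sv}\Big)^{1/d},\qquad \Gamma=\{x\in\mathcal S:\delta(x)\le2b\}.
$$
A control at $u$ is matched to $s$ when fewer than $M$ other controls fall in $B(s,|u-s|)$. Accordingly, let $G(p)=(n_0/M)\,\mathbb P\{\operatorname{Bin}(n_0-1,p)<M\}$ for $0\le p\le1$, let $G(p)=0$ for $p>1$, and put
$$
\kappa(s,u)=G\big\{F_0(B(s,|u-s|))\big\}\,f_1(s)f_0(u)\,\mathbf 1\{|u-s|\le b\}.
$$
This is the density of the expected matching weight sent from $s$ to $u$ within the caliper. The net weight received at $x$, and the boundary bias of a function $q$, are
$$
\zeta(x)=\int\{\kappa(s,x)-\kappa(x,s)\}\,ds,\qquad \mathcal B_n(q)=\int_\Gamma q(x)\zeta(x)\,dx.
$$
Finally, let
$$
\Lambda_n=(P_{1,n}-P_1)m_0+P_{0,n}(r_X\varepsilon),\qquad 
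V_0=\frac{\operatorname{Var}\{m_0(X)\mid T=1\}}{\pi_1}+\frac{\mathbb E_0[r_X^2\varepsilon^2]}{\pi_0}.
$$

**Theorem 3.1** (Consistency and asymptotic normality). *Let Assumptions 2.1–2.3 hold.*

*(a) **Consistency.** If $\epsilon_e\epsilon_m=o_p(1)$, then $\widehat\theta(0)\to_p\theta_0$.*

*(b) **Asymptotic normality.** Let $\epsilon_e=o_p(1)$ and $\epsilon_e\epsilon_m=o_p(n^{-1/2})$, and consider either of the following cases.*

- *(i) **Raw matching.** Either $d=2$ and $M^2/n\to0$, or $d=3$ and $M^4/n\to0$. In addition, $a_n\epsilon_m=o_p(n^{-1/2})$. Put $\widehat\theta=\widehat\theta(0)$ and $q=\mu-g_*$, where $g_*$ is a prognostic candidate attaining $\epsilon_m$, viewed as a function of $S$.*

- *(ii) **Regression-adjusted matching.** Here $d\ge4$, $\|m_0-\mu\|=o_p(1)$ and $a_n\|\mu-\widehat g\|=o_p(n^{-1/2})$. Put $\widehat\theta=\widehat\theta(\widehat g)$ and $q=\mu-\widehat g$.*

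*Then*
$$
\widehat\theta-\theta_0=\Lambda_n+\mathcal B_n(q)+o_p(n^{-1/2}),\qquad 
\sqrt{n_*}\,\{\widehat\theta-\theta_0-\mathcal B_n(q)\}\rightsquigarrow N(0,V_0).\tag{3.1}
$$

Zhao and Jin impose these rate conditions on the maximum over both folds, and they also assume $\epsilon_m=O_p(1)$ in (a). Their hypotheses therefore imply ours. Their conclusion in (b) is the limit in (3.1) with $\mathcal B_n(q)$ omitted. The next result says when the omission is valid.

**Corollary 3.2** (Normality centered at the target). *In either case of Theorem 3.1(b),*
$$
\sqrt{n_*}(\widehat\theta-\theta_0)\rightsquigarrow N(0,V_0)\quad\Longleftrightarrow\quad \mathcal B_n(q)=o_p(n^{-1/2}).
$$
*A sufficient condition is*
$$
P_0(|q|\mathbf 1_\Gamma)=o_p(n^{-1/2}).\tag{3.2}
$$
*Condition (3.2) holds if $\mathbb E_0[\,|q|\mid S\in\Gamma\,]=O_p(\|q\|)$, or if $a_n^{1/2}\|q\|=o_p(n^{-1/2})$.*

The original rates thus give the original conclusion whenever the average regression error near the boundary is of no larger order than the overall error.

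### 3.2 Boundary Bias and Practical Implications

The net weight $\zeta$ is $O(a_n)$ outside $\Gamma$, but it can be of constant order inside. A control on a face of the support is reached by treated units from one side only. Those units search over larger radii, but not by enough to compensate. A regression error concentrated along the face can therefore be small in $L_2$ and still dominate the sampling error.

**Proposition 3.3** (The boundary term cannot be omitted). *Fix $d\ge2$ and any sequence $M$ satisfying Assumption 2.3 and, if $d\le3$, the growth restriction in Theorem 3.1(b)(i). There are a fixed data-generating process and a sequence of learners that satisfy all hypotheses of Theorem 3.1(b) in both folds, with $\epsilon_e=0$ and $\mu(S)=m_0(X)$, such that*
$$
\sqrt{n_*}(\widehat\theta-\theta_0)\to_p-\infty.
$$

The construction is in Appendix A.3. It shows that the stated mean squared error rates alone do not justify the usual confidence interval, even when the propensity score is known. The fit near the edge of the score support also matters.

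## 4 Discussion

The proof is short because the theorem needs only three facts about matching: the weights converge, square-integrable functions are balanced to order $a_n$ apart from the boundary term, and coordinate functions are balanced to order $a_n^2$. The second fact holds because $\kappa$ changes little when its arguments are exchanged. The third holds because $\kappa$ changes little when the displacement between them is reflected. A single comparison proves both symmetries.

Two questions remain. First, the learners in Proposition 3.3 are designed to place their error on the boundary, and we do not claim that any particular learner in common use does so. It would be useful to know which learners satisfy (3.2). Second, $\mathcal B_n(q)$ involves the unknown function $\mu$, so (3.1) is not itself a feasible correction. Modifying the weights near the boundary might remove the term under the $L_2$ rates alone.

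## A Proofs and Additional Theoretical Results

### A.1 Proof of Theorem 3.1

Let $\mathcal F$ be generated by the split, the training fold and the evaluation-fold treatment indicators. We argue conditionally on $\mathcal F$, for large $n$, on the event that Assumption 2.2 holds and $n_a\ge\pi_an/4$ for both $a$. This event has probability tending to one and all constants are deterministic, so the resulting $O_p$ and $o_p$ statements also hold unconditionally. Given $\mathcal F$, the two arms are independent i.i.d. samples, and ties in distance have probability zero.

We use two standard inequalities (see Boucheron et al., 2013, Chapters 2 and 3).

- **Chernoff.** If $N$ is binomial with mean $\nu$ and $0<\gamma<1$, then $\mathbb P(|N-\nu|\ge\gamma\nu)\le2\exp(-\gamma^2\nu/3)$.
- **Efron–Stein** (Efron and Stein, 1981). If $H,H_1,\dots,H_k$ are square-integrable functions of independent variables $U_1,\dots,U_k$, and $H_j$ does not depend on $U_j$, then $\operatorname{Var}H\le\sum_j\mathbb E(H-H_j)^2$.

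Assumption 2.2 gives $1/C_f\le\operatorname{Leb}(\mathcal S)\le1/c_f$ and $c_Sv(\operatorname{diam}\mathcal S)^d\le\operatorname{Leb}(\mathcal S)\le v(\operatorname{diam}\mathcal S)^d$. Hence $c\le\operatorname{diam}\mathcal S\le C$. Since $b\asymp a_n\to0$, we have, for $s\in\mathcal S$ and $a\in\{0,1\}$,
$$
2M/n_0\le F_a(B(s,b))\le Cb^d,\qquad \operatorname{Leb}(\Gamma)\le Cb.\tag{A.1}
$$
The last bound follows from the boundary condition with $\lambda=(2b)^{-d}$. Write $r_S=f_1/f_0$.

**Lemma A.1** (Matching weights). *With probability tending to one, every matched pair is within distance $b$. Moreover, $P_{0,n}(\widehat r-r_S)^2=o_p(1)$.*

*Proof.* Consider $O(n)$ balls, each determined by a score from one arm, and count the scores from the other arm in each ball. Given its center, each count is binomial. If all the means are at least $cM$, then the counts are uniformly $1+o_p(1)$ times their means, by Chernoff's bound, a union bound and $M/\log n\to\infty$. The assertions below therefore hold simultaneously over $i$ and $j$ with probability tending to one.

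Let $R_i$ be the distance from $Z_i$ to its $M$th nearest control. By (A.1), each $B(Z_i,b)$ contains at least $M$ controls, and each $B(U_j,b)$ contains at most $CM$ treated scores. Thus $R_i\le b$ and $\widehat r_j\le C$.

For $\gamma\in(0,1)$, define radii $\rho_\pm(s)\le b$ by $n_0vf_0(s)\rho_\pm(s)^d=(1\pm\gamma)M$. If $\delta(Z_i)>b$, the ball $B(Z_i,\rho_\pm(Z_i))$ contains $\{1\pm\gamma+o_p(1)\}M$ controls, so $R_i$ lies between the two radii. As $\gamma$ is arbitrary,
$$
n_0vf_0(Z_i)R_i^d/M\to_p1\quad\text{uniformly over } i \text{ with }\delta(Z_i)>b.
$$

Now let $U_j\notin\Gamma$. Any $Z_i$ within distance $b$ of $U_j$ has $\delta(Z_i)>b$ and $f_0(Z_i)/f_0(U_j)=1+O(b)$. It therefore has $\rho_-(U_j)\le R_i\le\rho_+(U_j)$. Consequently $K_j$ lies between the treated counts of the two balls $B(U_j,\rho_\pm(U_j))$, which are
$$
\{1\pm\gamma+o_p(1)\}\,r_S(U_j)\,Mn_1/n_0.
$$
Hence $\widehat r_j-r_S(U_j)\to_p0$ uniformly over $U_j\notin\Gamma$. The remaining controls form a fraction $O_p(b)$ of all controls, and for them $\widehat r_j$ and $r_S(U_j)$ are bounded. □

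Define the matching discrepancy of a function $q$ of the score by
$$
\Delta(q)=P_{0,n}(\widehat rq)-P_{1,n}q=\frac1{Mn_1}\sum_{i=1}^{n_1}\sum_{j\in\mathcal J(Z_i)}\{q(U_j)-q(Z_i)\}.
$$

**Lemma A.2** (Basic decomposition). *For any function $g$ of the score,*
$$
\widehat\theta(g)-\theta_0=\Lambda_n+\Delta(\mu-g)+O_p(\epsilon_e\epsilon_m)+O_p\{n^{-1/2}(\epsilon_e+\|m_0-\mu\|)\}+o_p(n^{-1/2}).
$$

*Proof.* Since $\theta_0=P_1m_0$, direct expansion shows that $\widehat\theta(g)-\theta_0-\Lambda_n-\Delta(\mu-g)$ equals
$$
P_{0,n}\{(\widehat r-r_S)(Y-\mu)\}+\Big[P_{1,n}(\mu-m_0)+P_{0,n}\{r_S(m_0-\mu)+(r_S-r_X)\varepsilon\}\Big].
$$
Given all the scores, the control variables $Y_j-\mu(U_j)$ are independent and centered, with variances at most $C_Y$. The first term thus has conditional second moment at most $C_Yn_0^{-1}P_{0,n}(\widehat r-r_S)^2$. By Lemma A.1, the term is $o_p(n^{-1/2})$.

The bracket is a sum of two independent sample means. Its expectation is $P_0\{(r_X-r_S)(\mu-m_0)\}$. Because $r_X$, $r_S$ and $\mathbb E_0[\varepsilon^2\mid X]$ are bounded, its variance is at most $Cn^{-1}(\|m_0-\mu\|^2+\|r_X-r_S\|^2)$. By the Cauchy–Schwarz and Chebyshev inequalities, it remains to show
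$$
\|m_0-\mu\|\le\epsilon_m,\qquad \|r_X-r_S\|\le C\epsilon_e.\tag{A.2}
$$
For bounded $h$ we have $P_0\{r_Xh(S)\}=P_1h(S)=P_0\{r_Sh(S)\}$, so $r_S=\mathbb E_0[r_X\mid S]$. Thus $\mu$ and $r_S$ are the best $L_2(P_0)$ approximations of $m_0$ and $r_X$ by functions of $S$. Compare them with $\widehat m_{0,\ell}$ and $\pi_0\widehat e_j/\{\pi_1(1-\widehat e_j)\}$, which are functions of $S$. Since $p\mapsto p/(1-p)$ is Lipschitz on $[c_e,1-c_e]$, this gives (A.2). □

**Lemma A.3** (Matching discrepancy). *Let $q$ and $g$ be functions of the score that are fixed given $\mathcal F$. If $\|q\|<\infty$, then*
$$
\Delta(q)=\mathcal B_n(q)+O_p(a_n\|q\|),\qquad |\mathcal B_n(q)|\le C\,P_0(|q|\mathbf 1_\Gamma).\tag{A.3}
$$
*If $g(s)=\beta_0+\beta s_\ell$ is an affine function of one coordinate, then*
$$
\Delta(g)=O_p(a_n^2\|g\|).\tag{A.4}
$$

*Proof.* Insert the caliper by setting
$$
\psi(s,u)=\{q(u)-q(s)\}\mathbf 1\{|u-s|\le b\},\qquad A(s)=\frac1M\sum_{j\in\mathcal J(s)}\psi(s,U_j),\qquad D(q)=\frac1{n_1}\sum_iA(Z_i).
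$$
By Lemma A.1, $\Delta=D$ with probability tending to one. It suffices to bound the variance and the mean of $D$.

We will use $|\beta|\le C\|g\|$. To see this, note that the control density of $S_\ell$ is at most a constant $C_1$, because $f_0$ and $\operatorname{diam}\mathcal S$ are bounded. Hence $|g|\ge|\beta|/(4C_1)$ with control probability at least $1/2$.

*Step 1: variance.* Let $\Psi=\mathbb E\psi(Z_1,U_1)^2$. Given the controls, $D(q)$ is an i.i.d. average with mean $H=\int A\,dF_1$. Since $A(s)^2\le M^{-1}\sum_{j=1}^{n_0}\psi(s,U_j)^2$, its expected conditional variance is at most $n_0\Psi/(Mn_1)\le C\Psi$.

Let $A_1$ and $H_1$ be computed with $U_1$ deleted. The deletion either leaves $\mathcal J(s)$ unchanged or replaces $U_1$ by a control farther from $s$. If $|U_1-s|>b$, both of these controls contribute zero. Therefore
$$
\{A(s)-A_1(s)\}^2\le\frac2{M^2}\,\mathbf 1\{|U_1-s|\le b\}\sum_{j=1}^{n_0}\psi(s,U_j)^2.
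$$
By Cauchy–Schwarz on $B(U_1,b)$, we have $(H-H_1)^2\le Cb^d\int(A-A_1)^2dF_1$. Integrate the last display and take expectations. The summand $j=1$ contributes $\Psi$. Each other summand contributes at most $Cb^d\Psi$, because $U_j$ is independent of $U_1$. The Efron–Stein inequality and $n_0b^d\le CM$ now give
$$
\operatorname{Var}H\le n_0\,\mathbb E(H-H_1)^2\le C\,\frac{n_0b^d(1+n_0b^d)}{M^2}\,\Psi\le C\Psi.
$$
By (A.1) and $f_1\le Cf_0$, we have $\Psi\le Cb^d\|q\|^2$ in general, and $\Psi\le Cb^{d+2}\beta^2$ when $q=g$. As $d\ge2$,
$$
\operatorname{Var}D(q)\le Cb^2\|q\|^2,\qquad \operatorname{Var}D(g)\le Cb^4\|g\|^2.\tag{A.5}
$$

*Step 2: two symmetries of the kernel.* The function $G$ is nonincreasing, and $\int_0^\infty G=1$. Indeed, $\int_0^1\mathbb P\{\operatorname{Bin}(n_0-1,p)<M\}\,dp$ is the probability that the first of $n_0$ independent uniform variables is among the $M$ smallest, which is $M/n_0$. It follows that
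$$
\int_{\mathbb R^d}G(\lambda v|t|^d)\,dt=1/\lambda\qquad(\lambda>0).\tag{A.6}
$$

Choose $\alpha=1+Cb$ so that $\alpha^{-1}\le f_a(y)/f_a(x)\le\alpha$ whenever $x,y\in\mathcal S$ and $|x-y|\le2b$. Fix $x\in\mathcal S\setminus\Gamma$ and $|t|\le b$. The balls of radius $|t|$ centered at $x$ and at $x+t$ lie in $B(x,2b)\subset\mathcal S$. Their $F_0$-masses are thus within a factor $\alpha$ of $f_0(x)v|t|^d$. Since $G$ is monotone, the three numbers $\kappa(x,x+t)$, $\kappa(x+t,x)$ and $\kappa(x,x-t)$ all lie between $k_-(t)$ and $k_+(t)$, where
$$
k_\pm(t)=\alpha^{\pm2}f_0(x)f_1(x)\,G\{\alpha^{\mp1}f_0(x)v|t|^d\}.
$$
For $|t|>b$ all three vanish. We have $k_-\le k_+$ everywhere, and $\int k_\pm=\alpha^{\pm3}f_1(x)$ by (A.6). Hence, for $x\in\mathcal S\setminus\Gamma$,
$$
\int|\kappa(x+t,x)-\kappa(x,x+t)|\,dt+\int|\kappa(x,x+t)-\kappa(x,x-t)|\,dt\le Cb.\tag{A.7}
$$
For $x\in\Gamma$, the left side is at most $C$, because $\kappa\le Cn_0/M\le Cb^{-d}$.

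*Step 3: mean.* By exchangeability of the controls, $\mathbb ED(q)=(n_0/M)\,\mathbb E[\psi(Z_1,U_1)\mathbf 1\{1\in\mathcal J(Z_1)\}]$. Conditioning on $(Z_1,U_1)$ gives
$$
\mathbb ED(q)=\iint\kappa(s,u)\{q(u)-q(s)\}\,ds\,du=\int_{\mathcal S}q\zeta.
$$
Step 2 shows that $|\zeta|\le Cb$ outside $\Gamma$ and $|\zeta|\le C$ on $\Gamma$. Together with $f_0\ge c_f$ and (A.5), this proves (A.3).

For the affine function, the substitution $t\mapsto-t$ gives
$$
\mathbb ED(g)=\frac\beta2\int_{\mathcal S}\int_{|t|\le b} t_\ell\{\kappa(x,x+t)-\kappa(x,x-t)\}\,dt\,dx.
$$
By Step 2, the inner integral is $O(b^2)$ outside $\Gamma$ and $O(b)$ on $\Gamma$. Since $\operatorname{Leb}(\Gamma)\le Cb$, we obtain $|\mathbb ED(g)|\le Cb^2\|g\|$. With (A.5), this proves (A.4). □

**Proof of Theorem 3.1(a): Consistency.** Both $|m_0|$ and $|\mu|$ are at most $C_Y^{1/2}$, and $\epsilon_e\le1$. By (A.1) and (A.3), $\Delta(\mu)=O_p(a_n)$. Also $\Lambda_n=O_p(n^{-1/2})$. Every term in Lemma A.2 with $g=0$ is therefore $o_p(1)$.

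**Proof of Theorem 3.1(b)(i): Raw matching.** Since $\sqrt n\,a_n\ge\sqrt M\to\infty$, the rate condition forces $\epsilon_m=o_p(1)$. By (A.2), all remainders in Lemma A.2 are then $o_p(n^{-1/2})$.

The candidate $g_*$ is an affine function of one score coordinate, and $\|g_*\|\le C_Y^{1/2}+\epsilon_m$. The function $q=\mathbb E_0[m_0-g_*\mid S]$ has norm at most $\epsilon_m$. Lemma A.3 yields
$$
\Delta(\mu)=\Delta(g_*)+\Delta(q)=\mathcal B_n(q)+O_p(a_n^2)+O_p(a_n\epsilon_m).
$$
The quantity $\sqrt n\,a_n^2$ equals $(M^2/n)^{1/2}$ for $d=2$ and $(M^4/n)^{1/6}$ for $d=3$. Both error terms are thus $o_p(n^{-1/2})$, and Lemma A.2 with $g=0$ gives the expansion in (3.1).

Given $\mathcal F$, the term $\Lambda_n$ is a sum of two independent averages of centered i.i.d. variables. Their laws are fixed and have finite variance. Since $n_a/n_*\to_p\pi_a$, the central limit theorem gives
$$
\mathbb E[\exp(\mathrm iy\sqrt{n_*}\Lambda_n)\mid\mathcal F]\to_p\exp(-y^2V_0/2)\qquad(y\in\mathbb R).\tag{A.8}
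$$
Taking expectations and applying Slutsky's lemma proves the limit in (3.1).

**Proof of Theorem 3.1(b)(ii): Regression-adjusted matching.** Apply Lemma A.2 with $g=\widehat g$. Its remainders are $o_p(n^{-1/2})$ by hypothesis, and (A.3) gives $\Delta(\mu-\widehat g)=\mathcal B_n(q)+o_p(n^{-1/2})$. This is the expansion in (3.1), and (A.8) gives the limit. □

### A.2 Proof of Corollary 3.2: Normality Centered at the Target

The term $\mathcal B_n(q)$ is $\mathcal F$-measurable. By (3.1), (A.8) and bounded convergence,
$$
\mathbb E\exp\{\mathrm iy\sqrt{n_*}(\widehat\theta-\theta_0)\}=\exp(-y^2V_0/2)\,\mathbb E\exp\{\mathrm iy\sqrt{n_*}\mathcal B_n(q)\}+o(1).
$$
The left side tends to $\exp(-y^2V_0/2)$ for all $y$ exactly when the last expectation tends to one for all $y$. By Lévy's continuity theorem, this is equivalent to $\sqrt{n_*}\mathcal B_n(q)\to_p0$.

Condition (3.2) is sufficient by (A.3). Since $F_0(\Gamma)\le Ca_n$,
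$$
P_0(|q|\mathbf 1_\Gamma)\le C\min\big\{a_n\,\mathbb E_0[\,|q|\mid S\in\Gamma\,],\ a_n^{1/2}\|q\|\big\}.
$$
The remaining claims follow, because $a_n\|q\|=o_p(n^{-1/2})$ in both cases of the theorem. □

### A.3 A Boundary Counterexample in Every Dimension

We prove Proposition 3.3.

**The model.** Let $X$ be uniform on $[0,1]^d$ and let $e(x)=\operatorname{expit}(x_1)$. Let $Y(0)=Y(1)=X_d+\xi$, where $\xi$ is standard normal and independent of $(X,T)$. Assumption 2.1 holds with $\eta=1/4$, and $m_0(x)=x_d$.

In both folds, take the $J=d-1$ propensity candidates $\widehat e_j(x)=\operatorname{expit}(x_j)$. Clipping has no effect, and $\epsilon_e=0$. There is one prognostic candidate $W=\widehat m_{0,1}(X)$. It will be a function of $X_d$ that is again uniform on $[0,1]$.

Before standardization, the score is $(X_1,\dots,X_{d-1},W)$. Its treated and control densities on the unit cube are proportional to $\operatorname{expit}(s_1)$ and $1-\operatorname{expit}(s_1)$. Standardize by either population or training-sample means and standard deviations. With probability tending to one, $\mathcal S$ is then a box with sides between two fixed positive constants, and the density conditions hold. The local volume condition follows from convexity. The boundary condition follows from $\operatorname{Leb}\{x\in\mathcal S:\delta(x)\le r\}\le Cr$. Thus Assumption 2.2 holds.

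**The learners.** For a width $w=w_n\to0$, let $\mathcal E$ and $\mathcal E'$ be the slabs of $\mathcal S$ on which $W\in[0,w]$ and $W\in[\tfrac12,\tfrac12+w]$, respectively. Each has probability $w$ in either arm.

For $d\in\{2,3\}$, we have $\sqrt n\,a_n\to\infty$ and $\sqrt n\,a_n^2\to0$. We can therefore choose $w$ with
$$
\sqrt n\,w\to\infty,\qquad w/a_n\to0,\qquad na_n^2w\to0.
$$
Let $\sigma$ exchange $[0,w]$ and $[\tfrac12,\tfrac12+w]$ by translation and fix the rest of $[0,1]$. Set $W=\sigma(X_d)$. Then $\mu=\sigma(W)=m_0(X)$ and $q=h(\mathbf 1_{\mathcal E}-\mathbf 1_{\mathcal E'})$ with $h=1/2$. Moreover, $a_n\epsilon_m=a_n(w/2)^{1/2}=o(n^{-1/2})$.

For $d\ge4$, set $W=X_d$, so that $\mu=W=m_0(X)$. Take
$$
\widehat g=W-h\mathbf 1_{\mathcal E},\qquad w=a_n^{3/2},\qquad h=n^{-1/2}a_n^{-13/8}.
$$
Then $q=h\mathbf 1_{\mathcal E}$. We have $\sqrt n\,a_n\|q\|=a_n^{1/8}\to0$ and $\sqrt n\,hw=a_n^{-1/8}$.

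In both cases, all hypotheses of Theorem 3.1(b) hold in both folds, while
$$
w=o(b),\qquad \sqrt n\,hw\to\infty.\tag{A.9}
$$

**The weight deficit at a face.** Let $x\in\mathcal E$ be farther than $2b$ from every face of $\mathcal S$ other than $\{W=0\}$. All estimates below are uniform over such $x$.

The outgoing weight $\int\kappa(x,u)\,du$ is $f_1(x)$ times the expected fraction of the $M$ controls nearest to $x$ that lie within distance $b$. By (A.1) and Chernoff's bound, it equals $\{1-o(1)\}f_1(x)$.

We next bound the incoming weight $\int\kappa(x+t,x)\,dt$. Put $\rho=(wb)^{1/2}$. Since $\kappa\le Cb^{-d}$, the region $|t|\le\rho$ contributes at most $C(\rho/b)^d=o(1)$.

For $\rho<|t|\le b$, write $\omega=t/|t|$. The point $x$ is at height at most $Cw$ above the face, so $x+t\in\mathcal S$ requires $\omega_d\ge-\tau$, where $\tau=Cw/\rho\to0$. Let $\varphi(z)$ be the fraction of the unit ball on which the last coordinate is at least $-z$. The ball $B(x+t,|t|)$ meets no other face, and its center has height at least $|t|\omega_d$. A fraction at least $\varphi(\omega_d)$ of this ball therefore lies in $\mathcal S$. With $\alpha$ as in Lemma A.3, monotonicity of $G$ gives
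$$
\kappa(x+t,x)\le\alpha^2f_0(x)f_1(x)\,G\{\alpha^{-1}\varphi(\omega_d)f_0(x)v|t|^d\}\,\mathbf 1\{\omega_d\ge-\tau\}.
$$
Integrate in polar coordinates and use $\int_0^\infty G=1$. With $\omega$ now uniform on the unit sphere,
$$
\int\kappa(x+t,x)\,dt\le\alpha^3f_1(x)\,\mathbb E\frac{\mathbf 1\{\omega_d\ge-\tau\}}{\varphi(\omega_d)}+o(1)=\{c_d+o(1)\}f_1(x),
\qquad c_d:=\mathbb E\frac{\mathbf 1\{\omega_d>0\}}{\varphi(\omega_d)}.
$$
Here $c_d<1$, because $\mathbb P(\omega_d>0)=1/2$ and $\varphi(z)>1/2$ for $z>0$. Subtracting the outgoing weight gives
$$
\zeta(x)\le-\{1-c_d-o(1)\}f_1(x).\tag{A.10}
$$

**Conclusion.** For large $n$, we have $\mathcal E\subset\Gamma$. The part of $\mathcal E$ not covered by (A.10) has volume $O(wb)$, and so does $\mathcal E'\cap\Gamma$. On both sets $|\zeta|\le C$. Since $F_1(\mathcal E)=w$,
$$
\mathcal B_n(q)\le-\{1-c_d-o(1)\}\,hw
$$
with probability tending to one. By (A.9), $\sqrt{n_*}\mathcal B_n(q)\to_p-\infty$. The expansion (3.1) now gives $\sqrt{n_*}(\widehat\theta-\theta_0)\to_p-\infty$. □
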